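\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\icrl}{\texttt{ICRL}}
\newcommand{\ipl}{\texttt{IPL}}
\newcommand{\zrl}{\texttt{ZRL}}
\newcommand{\copa}{\rightleftharpoons_{\mathtt{CoPa}}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\comp}{\mathbin{;}}

\title{On Compatible-Path Bisimilarity\\ beyond Quasi-Discrete Closure Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ciancia, Latella, Massink and de Vink proved that, on quasi-discrete closure models with discrete paths, compatible-path (CoPa) bisimilarity is characterised by the infinitary reachability logic \icrl. They asked for an extension to continuous and general closure spaces. We give three characterisations.
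(i)~On every closure model, with discrete or topological paths, \icrl{} characterises \emph{zonal} bisimilarity. For discrete paths this is CoPa-bisimilarity, so their theorem is a special case.
(ii)~For topological paths, which may have infinitely many zones, CoPa-bisimilarity can be strictly finer. On every closure model it is characterised by an infinitary logic with path modalities of countable arity.
(iii)~On finite closure models, on polyhedral models, and on o-minimal models over the reals with finitely many predicates, it is characterised by a \emph{finitary} logic, although all topological paths must be matched.
The arities are optimal: path modalities of finite arity cannot achieve (ii), and those of bounded arity cannot achieve (iii). Finally, CoPa-bisimilarity for topological paths is PSPACE-complete on finite topological models and on polyhedral models, already in dimension two.
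\end{abstract}

\section{Introduction}

Spatial model checking evaluates logical formulas on images, graphs and meshes. Closure spaces are a natural setting for it, since they include both graphs and topological spaces~\cite{CLLM16}. Spatial models tend to be large, and one would like to identify points that a logic cannot tell apart. A Hennessy-Milner theorem describes these points structurally, by a notion of bisimilarity.

Ciancia, Latella, Massink and de Vink~\cite{CLMV25} study \emph{compatible-path bisimilarity}, or CoPa-bisimilarity. It requires each path from one point to be matched by a path from the other that traverses the same succession of ``zones'' of related points, possibly at another speed. Their main theorem says that, on quasi-discrete closure models with discrete paths, CoPa-bisimilarity is equivalence in the Infinitary Compatible Reachability Logic \icrl. They leave continuous and general closure spaces for future research. That extension is our subject.

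A discrete path has finitely many zones, and the proof in~\cite{CLMV25} is an induction on their number. A topological path, defined on a real interval, can change zone infinitely often, even in a finite model. Consider a red and a blue region separated by a grey border. If the border is a single point, a path can alternate between red and blue ever faster while converging to it. If the border is thick, no such ``Zeno'' path exists. Yet \icrl{} does not see the difference (Example~\ref{ex:border}). Moreover, the moments at which zone changes accumulate may themselves accumulate, or form a Cantor set.

So the problem splits in two. One may keep \icrl{} and look for its bisimilarity, or keep the matching of whole paths and look for its logic. We answer both questions. The first is easy. For the second, our main result is that on finite and polyhedral models a countable language of finite formulas accounts for all topological paths.

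\paragraph{\em Contributions.}
\begin{itemize}
\item On all closure models, for discrete and for topological paths, \icrl-equivalence is \emph{zonal bisimilarity} (Theorem~\ref{thm:zonal}). This contains the theorem of~\cite{CLMV25}.
\item On all closure models, CoPa-bisimilarity for topological paths is equivalence in an infinitary logic \ipl{} with path modalities of countable arity (Theorem~\ref{thm:ipl}). These modalities simply name whole paths. But no family of path modalities of finite arity suffices, even with infinite conjunction and on a countable model (Theorem~\ref{thm:arity}).
\item On \emph{tame} models, CoPa-bisimilarity for topological paths is equivalence in the finitary \emph{Zeno Reachability Logic} \zrl{} (Theorem~\ref{thm:zrl}). Finite closure models are tame, as are polyhedral models and o-minimal models over the reals with finitely many predicates. Path modalities of bounded arity do not suffice, even on two-dimensional polyhedral models (Theorem~\ref{thm:arity}).
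\item CoPa-bisimilarity for topological paths is PSPACE-complete on finite topological models, and on polyhedral models given by their cells. Hardness holds in dimension two (Theorem~\ref{thm:pspace}). For discrete paths in finite models the problem reduces to branching bisimilarity~\cite{CGLMV26}, and so takes polynomial time.
\end{itemize}

\paragraph{\em Further related work.}
Compatible paths go back to~\cite{CLMV21}. The closest results for continuous space concern polyhedra. Simplicial bisimilarity~\cite{B22} is characterised by a reachability logic, but it matches only a restricted class of paths, which excludes Zeno behaviour. Weak simplicial bisimilarity~\cite{B24a} does the same job for a weaker logic, and does not compare the order of the zones. Linker, Papacchini and Sevegnani~\cite{LPS20}, following Kurtonina and de Rijke~\cite{KdR97}, define path preserving bisimulations on all closure spaces, which also ignore that order. They prove invariance of formulas, but no converse. Zonal bisimulation is a variant of these last notions, and Section~\ref{sec:zonal} uses only the standard method of characteristic formulas. Reachability logics are axiomatised in~\cite{B24b,GF26}. We know of no earlier logical characterisation or decision procedure for a bisimilarity that matches arbitrary topological paths zone by zone.

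The operations of \zrl{} are concatenation, $\omega$-iteration in both directions, and dense shuffle. They come from the theory of linear orders~\cite{LL66}, and are used for the real line in~\cite{BG85,FMR12}; see also~\cite{BC07}. The use of finitely many types together with Ramsey's theorem is due to B\"uchi~\cite{Bu62} and Shelah~\cite{Sh75}. What we add is a notion of type that records the continuity constraints of a closure space, and a decomposition of paths whose nesting depth is linear in the size of the model.

\paragraph{\em Structure.}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:zonal}, \ref{sec:ipl} and~\ref{sec:tame} treat \icrl, \ipl{} and \zrl, respectively. Section~\ref{sec:lower} proves the results on arity and complexity, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $R\comp R'$ for the composition of relations, with $R$ first, and $R^*$ for reflexive transitive closure. Monotone means non-decreasing. A monotone surjection between compact real intervals is continuous. We fix a countably infinite set $\mathtt{AP}$ of proposition letters.

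\begin{defi}[Closure model]
A \emph{closure space}~\cite{Cec66} is a set $X$ with an operator $\C$ on its subsets such that $\C(\emptyset)=\emptyset$, $A\subseteq\C(A)$ and $\C(A\cup A')=\C(A)\cup\C(A')$. A \emph{closure model} (CM) $\M=(X,\C,\V)$ has in addition a set $\V(\mathsf p)\subseteq X$ for each $\mathsf p\in\mathtt{AP}$.
\end{defi}

A set $A$ is a \emph{neighbourhood} of $x$ if $x\notin\C(X\setminus A)$. A map is \emph{continuous} if, for each point, preimages of neighbourhoods of its image are neighbourhoods of the point. A CM is \emph{quasi-discrete} (a QdCM) if each $x$ has a least neighbourhood $N(x)$. Every finite CM is quasi-discrete. A CM is \emph{topological} if $\C$ is idempotent. In a topological QdCM, $y\in N(x)$ implies $N(y)\subseteq N(x)$. We regard a poset as such a space, with $N(x)=\{y\mid y\ge x\}$.

\begin{defi}[Paths]
There are three \emph{kinds} of path. A \emph{forward} path is a map $\pi$ from a non-empty finite interval of integers to $X$ with $\pi(i+1)\in\C(\{\pi(i)\})$ for consecutive indices. For a \emph{backward} path the condition is $\pi(i)\in\C(\{\pi(i+1)\})$. A \emph{topological} path is a continuous map $\pi:[a,b]\to X$, for reals $a\le b$. A path runs \emph{from} its first value \emph{to} its last. It is \emph{inside} $U$ if all its values are in $U$.
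\end{defi}

The definitions below have a \emph{discrete reading}, which uses forward and backward paths, and a \emph{topological reading}, which uses topological paths. The latter can be reversed, so they need no backward version. Paths of one kind can be restricted to closed subintervals, and concatenated at a common endpoint after translating domains. In a QdCM, a map $\pi:[a,b]\to X$ is a topological path iff each $t$ has a neighbourhood that $\pi$ maps into $N(\pi(t))$.

\begin{defi}[CoPa-bisimilarity]\label{def:copa}
Let $B\subseteq X\times X$. A path $\rho$ \emph{follows} a path $\pi$ of the same kind with respect to $B$ if there is a monotone surjection $f:\dom\rho\to\dom\pi$, the \emph{matching function}, with $(\pi(f(s)),\rho(s))\in B$ for all $s$. A symmetric $B$ is a \emph{CoPa-bisimulation} if, for all $(x,y)\in B$:
\begin{enumerate}
\item $x$ and $y$ satisfy the same proposition letters;
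\item each path from $x$ is followed, with respect to $B$, by a path from $y$.
\end{enumerate}
We write $x\copa y$ if some CoPa-bisimulation contains $(x,y)$.
\end{defi}

Matching functions compose, so $\copa$ is an equivalence relation. It is the largest CoPa-bisimulation.

On QdCMs, the discrete reading gives exactly the CoPa-bisimulations of~\cite{CLMV25}. There, $\pi$ and $\rho$ must be cut into equally many non-empty consecutive zones, with all points of corresponding zones related. If $\rho$ follows $\pi$, take singleton zones in $\pi$ and their preimages in $\rho$. Conversely, given such zones, repeat points of $\rho$ until each of its zones is at least as long as the corresponding zone of $\pi$. The resulting path follows $\pi$. Likewise, in the topological reading nothing changes if both paths may be reparametrised, since a reparametrised path is a path.

\begin{defi}[\icrl, after~\cite{CLMV25}]
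The formulas are
\[
\Phi::=\mathsf p\mid\neg\Phi\mid\textstyle\bigwedge_{i\in I}\Phi_i\mid\zeta\,\Phi_1[\Phi_2],
\]
where $I$ is any set and there is one modality $\zeta$ for each kind of path in the reading. A point $x$ satisfies $\zeta\,\Phi_1[\Phi_2]$ iff some path $\pi$ of that kind from $x$, with last index $b$, has $\pi(b)\models\Phi_1$ and $\pi(t)\models\Phi_2$ for all $t<b$. The other clauses are as usual.
\end{defi}

For a logic $L$, we write $x\simeq_L y$ if $x$ and $y$ satisfy the same $L$-formulas. For each $y\not\simeq_L x$ choose a formula true at $x$ and false at $y$. The conjunction $\chi(x)$ of these formulas defines the class of $x$ in the given model. Hence every union of classes is definable if $L$ has negation and arbitrary conjunction. On a finite model, finite conjunction is enough.

\section{Zonal Bisimilarity for Closure Models}\label{sec:zonal}

We first identify the bisimilarity that belongs to \icrl. It compares paths at an arbitrary, but finite, resolution. A \emph{subdivision} of a path is a sequence $t_0<\dots<t_n$ in its domain that begins with the first index and ends with the last.

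\begin{defi}[Zonal bisimilarity]
A symmetric relation $B$ is a \emph{zonal bisimulation} if, for all $(x,y)\in B$, the points $x,y$ satisfy the same proposition letters and the following holds. For each path $\pi$ from $x$ with a subdivision $t_0<\dots<t_n$, there is a path $\rho$ of the same kind from $y$ with a subdivision $s_0<\dots<s_n$ such that:
\begin{enumerate}
\item $(\pi(t_i),\rho(s_i))\in B$ for $i\le n$;
\item for $i<n$ and $s_i\le s<s_{i+1}$, there is $t$ with $t_i\le t<t_{i+1}$ and $(\pi(t),\rho(s))\in B$.
\end{enumerate}
\emph{Zonal bisimilarity} is the union of all zonal bisimulations.
\end{defi}

\begin{lem}\label{lem:zonal-copa}
Every CoPa-bisimulation is a zonal bisimulation. In the discrete reading the converse holds too.
\end{lem}
\begin{proof}
If $\rho$ follows $\pi$ via $f$, put $s_i=\min f^{-1}(t_i)$ and cut $\rho$ off at $s_n$. For the converse, subdivide a discrete path at every index. Sending $[s_i,s_{i+1})$ to $t_i$, and $s_n$ to $t_n$, gives a matching function.
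\end{proof}

\begin{thm}\label{thm:zonal}
On every CM, in either reading, $\simeq_{\icrl}$ coincides with zonal bisimilarity.
\end{thm}
\begin{proof}
Zonal bisimulations preserve formulas, by induction on formulas. For $\zeta\,\Phi_1[\Phi_2]$, subdivide a witnessing path at its first and last index only. The path $\rho$ provided by the definition is then a witness too.

Conversely, let $x\simeq_{\icrl}y$, and let $\pi$ be a path from $x$ with subdivision $t_0<\dots<t_n$. We build $\rho$ in stages, starting with $\rho(s_0)=y$. Suppose $\rho(s_i)\simeq_{\icrl}\pi(t_i)$ and $i<n$. The formula
\[
\zeta\,\chi(\pi(t_{i+1}))\Big[\textstyle\bigvee_{t_i\le t<t_{i+1}}\chi(\pi(t))\Big]
\]
holds at $\pi(t_i)$, hence at $\rho(s_i)$. Append a witnessing path to $\rho$ and call its last index $s_{i+1}$. If the witness has a one-point domain, append a constant path of positive length instead. Conditions 1 and~2 then hold for $B={\simeq_{\icrl}}$.
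\end{proof}

By Lemma~\ref{lem:zonal-copa}, the discrete reading of Theorem~\ref{thm:zonal} on QdCMs is the theorem of~\cite{CLMV25}. \emph{From now on we use the topological reading, and ``path'' means topological path.} The two bisimilarities then differ, already on the real line.

\begin{exa}\label{ex:border}
Let $X=[-1,1]\cup[2,5]$. Colour $[-1,0)\cup[2,3)$ red, $\{0\}\cup[3,4]$ grey, and $(0,1]\cup(4,5]$ blue. Suppose the truth of $\Phi_1$ and $\Phi_2$ depends only on colour. Then $\zeta\,\Phi_1[\Phi_2]$ holds at a point of colour $c$ iff either $c$ satisfies $\Phi_1$, or another colour $c'$ does and $\Phi_2$ is satisfied by $c$, by any colour between $c$ and $c'$, and by $c'$ unless $c'$ is grey. By induction, points of equal colour are \icrl-equivalent.

However, $0\not\copa3$. Let $\pi(0)=0$ and $\pi(t)=t\sin(1/t)$ for $0<t\le1$. A path that follows $\pi$ via $f$ takes red and blue values arbitrarily close to the time $\max f^{-1}(0)$. In $[2,5]$ this contradicts continuity.
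\end{exa}

\section{CoPa-Bisimilarity for Closure Models}\label{sec:ipl}

To capture $\copa$ we need stronger modalities. The next definition allows any condition on the truth values of the arguments along a path.

\begin{defi}[Path logics]\label{def:modality}
A \emph{path modality} of arity $k\le\omega$ is a set $\Theta$ of maps $[0,1]\to\{0,1\}^k$. Given formulas $(\Phi_i)_{i<k}$, let $h(z)\in\{0,1\}^k$ list their truth values at $z$. Then $x\models\Theta(\Phi_i)_{i<k}$ iff $h\circ\pi\in\Theta$ for some path $\pi:[0,1]\to X$ from $x$. A \emph{path logic} is built from proposition letters by negation, arbitrary conjunction, and some family of path modalities.

The \emph{Infinitary Path Logic} \ipl{} has, for each $w:[0,1]\to\{0,1\}^\omega$, the modality
\[
\Theta_w=\{w\circ f\mid f:[0,1]\to[0,1]\text{ is a monotone surjection}\}.
\]
\end{defi}

The modality $\zeta$ and the reachability operators of~\cite{B22,B24a} are path modalities of arity two.

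\begin{thm}\label{thm:ipl}
On every CM, $\simeq_{\ipl}$ coincides with $\copa$.
\end{thm}
\begin{proof}
We show by induction that $\copa$ preserves formulas. Let $x\copa y$, and let $\pi$ witness $x\models\Theta_w(\Phi_i)_i$, say $h\circ\pi=w\circ f$. Some path $\rho$ from $y$ follows $\pi$ via some $g$, and we may rescale its domain to $[0,1]$. By the induction hypothesis, $h\circ\rho=w\circ f\circ g\in\Theta_w$.

Conversely, let $x\simeq_{\ipl}y$ and let $\pi$ be a path from $x$. The case of a one-point domain is trivial, so assume $\dom\pi=[0,1]$. The path meets at most continuum many $\simeq_{\ipl}$-classes. Choose $h:X\to\{0,1\}^\omega$, constant on classes, with distinct non-zero values on the classes met and value zero elsewhere. Let $\Phi_i$ define the set where the $i$-th coordinate of $h$ is $1$. Then $\Theta_{h\circ\pi}(\Phi_i)_i$ holds at $x$, hence at $y$. So $h\circ\rho=h\circ\pi\circ f$ for a path $\rho$ from $y$ and a monotone surjection $f$. By the choice of $h$, the path $\rho$ follows $\pi$ with respect to $\simeq_{\ipl}$.
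\end{proof}

\section{CoPa-Bisimilarity for Tame Models}\label{sec:tame}

The modalities of \ipl{} are infinite objects. We now show that a finitary logic is enough on models with a finite description, in the following sense.

\begin{defi}[Tame model]
A \emph{reduction} between CMs is a continuous map $c$ such that, for every point $x$:
\begin{enumerate}
\item $x$ and $c(x)$ satisfy the same proposition letters;
\item every path from $c(x)$ equals $c\circ\pi$ for some path $\pi$ from $x$.
\end{enumerate}
A CM is \emph{tame} if it has a reduction to a finite CM.
\end{defi}

\begin{lem}\label{lem:transfer}
If $c$ is a reduction, then $x$ and $c(x)$ satisfy the same formulas of every path logic. Moreover, $x\copa y$ iff $c(x)\copa c(y)$.
\end{lem}
\begin{proof}
The first claim follows by induction on formulas, since paths can be projected and lifted. The preimage under $c$ of a CoPa-bisimulation is again one: project a path, take a follower, and lift it. So is the image of a CoPa-bisimulation: lift a path, take a follower, and project it.
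\end{proof}

The \emph{cells} of a finite simplicial complex in $\mathbb R^d$ are the relative interiors of its simplices. In a \emph{polyhedral model}~\cite{B22}, $X$ is the union of all cells and each $\V(\mathsf p)$ is a union of cells. In an \emph{o-minimal model}, $X\subseteq\mathbb R^d$ and the sets $\V(\mathsf p)$ are definable in an o-minimal expansion of the real field, and only finitely many $\V(\mathsf p)$ are non-empty. For instance, they may be semialgebraic. Both kinds of model carry the Euclidean topology.

\begin{lem}\label{lem:tame}
Finite CMs, polyhedral models and o-minimal models are tame. A polyhedral model reduces to its poset of cells.
\end{lem}
\begin{proof}
For finite CMs take the identity. By the triangulation theorem~\cite[Ch.~8]{vdD98}, a definable set with finitely many definable subsets is homeomorphic to a union of cells of a finite complex, with each subset going to a union of cells. So let $X$ and all $\V(\mathsf p)$ be unions of cells. Let $P$ be the set of cells in $X$, ordered by the face relation, with the induced valuation. Let $c(x)$ be the cell containing $x$. Open stars are open, so $c$ is continuous.

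Let $\rho:[a,b]\to P$ be a path from $c(x)$. For each vertex $v$, the set of times $t$ such that $v$ is a vertex of $\rho(t)$ is open. Choose a continuous $\varphi_v\ge0$ on $[a,b]$ that is positive exactly on this set. Scale it so that $\varphi_v(a)$ is the $v$-th barycentric coordinate of $x$. Then $\pi(t)=\sum_v\varphi_v(t)v\big/\sum_v\varphi_v(t)$ is a path from $x$ with $c\circ\pi=\rho$.
\end{proof}

\subsection{The logic \zrl}

\begin{defi}[Patterns]
\emph{Patterns} are given by
\[
e::=[S]\ \mid\ e\cdot e\ \mid\ e^{\omega}S\ \mid\ S\,e^{-\omega}\ \mid\ S\{e_0,\dots,e_n\}^{\eta}S',
\]
where $S,S'\subseteq X$ and, in the last clause, $n\ge0$ and $e_0$ has the form $[S_0]$. A pattern $e$ denotes a set $\sem e$ of paths. A path $\pi:[a,b]\to X$ belongs to the set denoted by:
\begin{itemize}
\item $[S]$, if $\pi$ is inside $S$;
\item $e\cdot e'$, if $\pi|[a,t]\in\sem e$ and $\pi|[t,b]\in\sem{e'}$ for some $t$;
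\item $e^\omega S$, if there are $a=t_0<t_1<\cdots$, with supremum $t_\infty\le b$, such that $\pi|[t_i,t_{i+1}]\in\sem e$ for all $i$ and $\pi|[t_\infty,b]$ is inside $S$;
\item $S\,e^{-\omega}$, if the mirror image of this condition holds, with $b=t_0>t_1>\cdots$;
\item the \emph{shuffle} $S\{e_0,\dots,e_n\}^\eta S'$, if $[a,b]$ has a partition into at least two compact intervals, called \emph{blocks} and possibly singletons, as follows. The path is inside $S$ on the first block and inside $S'$ on the last. Every other block $\beta$ has a colour $i\le n$ with $\pi|\beta\in\sem{e_i}$. Between any two blocks there are blocks of every colour.
\end{itemize}
The \emph{depth} of a pattern is the nesting depth of the last three constructs. Its \emph{width} is the largest $n$ in any of its shuffles, or $0$ if it has none.
\end{defi}

\begin{defi}[\zrl]
The formulas of \zrl{} are $\Phi::=\mathsf p\mid\neg\Phi\mid\Phi\wedge\Phi\mid\langle e\rangle$. Here $e$ is a pattern with formulas in place of sets, each standing for the set it defines. We put $x\models\langle e\rangle$ iff $\sem e$ contains a path from $x$.
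\end{defi}

Each $\langle e\rangle$ is an instance of a path modality of finite arity, so Lemma~\ref{lem:transfer} applies to \zrl.

\begin{exa}
The formula $\zeta\,\Phi_1[\Phi_2]$ is equivalent to $\Phi_1\vee\langle[\Phi_2]^\omega\Phi_1\rangle$. In Example~\ref{ex:border}, the formula
$\langle[\mathit{true}]\cdot([\mathit{red}]\cdot[\mathit{true}]\cdot[\mathit{blue}]\cdot[\mathit{true}])^\omega\mathit{grey}\rangle$
holds at $0$ and fails at $3$.
\end{exa}

\begin{lem}\label{lem:sound}
In any CM, let $\approx$ be an equivalence relation, and let every set in $e$ be a union of $\approx$-classes. If $\pi\in\sem e$ and $\rho$ follows $\pi$ with respect to $\approx$, then $\rho\in\sem e$. Consequently, $x\copa y$ implies $x\simeq_{\zrl}y$.
\end{lem}
\begin{proof}
We use induction on $e$. Let $f$ be the matching function. The case $[S]$ is clear. For $e\cdot e'$, cut $\rho$ at any point of $f^{-1}(t)$. For $e^\omega S$, put $s_i=\min f^{-1}(t_i)$ and $s_\infty=\sup_i s_i$. By continuity, $f(s_\infty)=t_\infty$. So each piece of $\rho$ follows the corresponding piece of $\pi$. The case $S\,e^{-\omega}$ is symmetric. For a shuffle, take the preimages of the blocks. The last claim now follows by induction on formulas, with $\copa$ for $\approx$.
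\end{proof}

Taking equality for $\approx$, we see that a member of $\sem e$ can be reparametrised to have any non-degenerate compact interval as its domain.

\subsection{Types of patterns}

For the converse of Lemma~\ref{lem:sound}, fix a finite CM with non-empty carrier $P$. When infinitely many pieces are glued, continuity at a limit point $p$ requires the nearby pieces to lie inside $N(p)$. We therefore record both the endpoints of a piece and the sets that contain it.

Let $\U$ be the least family of subsets of $P$ that contains $P$ and contains $U\cap N(p)$ whenever $p\in U\in\U$. For $U\in\U$, put
\[
\core(U)=\{p\in U\mid U\subseteq N(p)\}.
\]
Note that a map from an interval into $U$ is continuous at every point that it sends to $\core(U)$.

\begin{defi}[Types and hubs]
A \emph{type} is a family $T=(T_U)_{U\in\U}$ of relations $T_U\subseteq U^2$. Inclusion, union, composition and star of types are taken componentwise. The type of a set of paths has $(p,q)$ in its $U$-component iff some path in the set runs from $p$ to $q$ inside $U$. We write $\tau(e)$ for the type of $\sem e$.

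The type $T^\omega$ has $(p,q)\in U^2$ in its $U$-component iff there is a sequence $p=p_0,p_1,\dots$ with $(p_i,p_{i+1})\in T_U$ for all $i$ and $(p_i,p_{i+1})\in T_{U\cap N(q)}$ for all large $i$.

A set $W\in\U$ is a \emph{hub} for $e_0,\dots,e_n$ if each $\tau(e_i)_W$ meets $\core(W)^2$. The associated \emph{hub type} $H$ has $(p,q)\in U^2$ in its $U$-component iff some hub is contained in $U\cap N(p)\cap N(q)$.
\end{defi}

There are finitely many types. We will use the following standard induction principle twice.

\begin{lem}\label{lem:induction}
Let $L$ be a complete linear order with least element $0$ and greatest element $1\ne0$, and let $R$ be a transitive relation on $L$. Suppose that each $a<1$ has some $a'>a$ with $a\,R\,b$ for all $b\in(a,a']$. Suppose also that each $a>0$ has some $a'<a$ with $b\,R\,a$ for all $b\in[a',a)$. Then $0\,R\,1$.
\end{lem}
\begin{proof}
The set $\{b>0\mid 0\,R\,b\}$ is non-empty by the first condition. It contains its supremum by the second. That supremum is $1$, by the first again.
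\end{proof}

\begin{lem}\label{lem:types}
The following equations hold, where $H$ is the hub type of $e_0,\dots,e_n$:
\begin{align}
\tau(e\cdot e')&=\tau(e)\comp\tau(e'),\label{eq:cat}\\
\tau(e^\omega S)&=\tau(e)^\omega\comp\tau([S]),\label{eq:omega}\\
\tau(S\{e_0,\dots,e_n\}^\eta S')&=\tau([S])\comp H\comp\big((\textstyle\bigcup_i\tau(e_i))\comp H\big)^*\comp\tau([S']).\label{eq:shuffle}
\end{align}
The type of $S\,e^{-\omega}$ is given by the mirror image of~\eqref{eq:omega}.
\end{lem}
\begin{proof}
Equation~\eqref{eq:cat} is immediate. For~\eqref{eq:omega}, note that a succession of paths on intervals $[t_i,t_{i+1}]$ extends continuously by the value $q$ at $t_\infty$ iff all but finitely many of them are inside $N(q)$. We prove~\eqref{eq:shuffle} in a fixed component $U$. Put $Q=H\comp((\bigcup_i\tau(e_i))\comp H)^*$.

\smallskip\noindent
($\supseteq$) Let $(p,q)\in H_U$, with hub $W$. Choose $\rho_i\in\sem{e_i}$ inside $W$ with both ends in $\core(W)$, and let $w$ be the first value of $\rho_0$. Since $e_0=[S_0]$, one-point paths at $w$ are in $\sem{e_0}$.

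Define a map on $[0,1]$ using the middle-thirds Cantor set. On the closure of each interval removed at stage $k$, put a copy of $\rho_{k\bmod(n+1)}$. Send $0$ to $p$, $1$ to $q$, and all remaining points to $w$. This map sends $(0,1)$ into $W$, and the Cantor points of $(0,1)$ into $\core(W)$. Also $W\subseteq U\cap N(p)\cap N(q)$. So it is a path from $p$ to $q$ inside $U$. The closed intervals just used and the remaining singletons, coloured $0$, partition $(0,1)$. Every colour occurs between any two of these blocks, and arbitrarily near $0$ and $1$.

Given a pair in the right-hand side of~\eqref{eq:shuffle}, use such a path for each $H$-step. For every other step use a witnessing path, taken as a single block. The concatenation is inside $U$ and belongs to the shuffle.

\smallskip\noindent
($\subseteq$) Let $\rho$ be a path inside $U$ that belongs to the shuffle. Its blocks form a complete linear order. For blocks $\beta<\beta'$, write $\beta\,R\,\beta'$ if $(\rho(\max\beta),\rho(\min\beta'))\in Q_U$. This relation is transitive, because a block between two others contributes a step in some $\tau(e_i)_U$. We must show that $R$ relates the first block to the last. By Lemma~\ref{lem:induction} and symmetry, it suffices to check the first condition of that lemma.

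We use one observation. Let $J$ be an open interval between the first and the last block that contains an endpoint of a block. Then $J$ meets two blocks, so it contains whole blocks of every colour.

Let $\beta$ be any block but the last, and put $p=\rho(\max\beta)$. By continuity there is a block $\beta'>\beta$ such that $\rho$ maps $[\max\beta,\min\beta']$ into $N(p)$. Let $\beta<\beta''\le\beta'$ and $q=\rho(\min\beta'')$. Since $q\in U\cap N(p)$, the set $W=U\cap N(p)\cap N(q)$ is in $\U$. A short non-empty open interval $J$ with right end $\min\beta''$ lies after $\beta$ and is mapped into $W$. It contains whole blocks, as $\beta''$ has no immediate predecessor.

Suppose some block endpoint $t\in J$ has $\rho(t)\notin\core(W)$. Replace $W$ by the strictly smaller set $W\cap N(\rho(t))\in\U$, and replace $J$ by an open subinterval around $t$ that is mapped into this set. After finitely many repetitions, all block endpoints in $J$ are mapped into $\core(W)$. By the observation, $J$ still contains blocks of every colour, so $W$ is a hub. Hence $(p,q)\in H_U$, and $\beta\,R\,\beta''$.
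\end{proof}

\subsection{From paths to patterns}

Fix an equivalence relation $\approx$ on $P$, and write $\bar p$ for the class of $p$. A \emph{follower} of $\pi$ is a path that follows $\pi$ with respect to $\approx$. Let $\tau(\pi)$ be the type of the set of followers of $\pi$. A one-point path at $p$ has type $\tau([\bar p])$. If $\pi$ is the concatenation of $\pi'$ and $\pi''$, then
\begin{equation}\label{eq:follow}
\tau(\pi')\comp\tau(\pi'')\subseteq\tau(\pi).
\end{equation}

The next lemma is the main step. A finite pattern cannot in general describe a given path $\pi$. But there is a pattern that can be realised between the endpoints of $\pi$ and is at least as hard to realise as $\pi$ is to follow.

\begin{lem}\label{lem:key}
Let $U\in\U$, and let $\pi$ be a path from $u$ to $v$ inside $U$. There is a pattern $e$, whose sets are $\approx$-classes, of depth at most $2|U|$ and width at most $|\U|$, such that
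\[
(u,v)\in\tau(e)_U\qquad\text{and}\qquad\tau(e)\subseteq\tau(\pi).
\]
\end{lem}
\begin{proof}
We use induction on $|U|$. For a compact interval $I\subseteq\dom\pi$, write $\tau(I)$ for $\tau(\pi|I)$. Call $I$ \emph{$d$-good} if the conclusion holds for $\pi|I$ and $U$ with a pattern of depth at most $d$. Singletons are $0$-good. By~\eqref{eq:cat} and~\eqref{eq:follow}, if $[a,b]$ and $[b,c]$ are $d$-good, so is $[a,c]$.

Let $F$ be the set of times that have no neighbourhood mapped by $\pi$ into a member of $\U$ properly contained in $U$. Then $F$ is closed. Every $t$ has a neighbourhood mapped into $U\cap N(\pi(t))$, so $\pi(F)\subseteq\core(U)$.

\medskip\noindent
\emph{Step 1: a compact interval disjoint from $F$ is $(2|U|-2)$-good.}
By compactness, it can be cut into finitely many pieces, each mapped into a member of $\U$ properly contained in $U$. Apply the induction hypothesis to the pieces, noting that $\tau(e)_W\subseteq\tau(e)_U$ when $W\subseteq U$.

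\medskip\noindent
\emph{Step 2: if $(a,b)\cap F=\emptyset$, then $[a,b]$ is $(2|U|-1)$-good.}
By cutting at the midpoint, symmetry and Step~1, we may assume that $a<b$ and $[a,b]\cap F=\{b\}$. Put $z=\pi(b)$. By Ramsey's theorem there are $a<t_0<t_1<\cdots$, converging to $b$, such that $\pi(t_i)=w$ and $\tau([t_i,t_{i+1}])=T$ do not depend on $i$. Step~1 covers $[a,t_0]$. It also gives a pattern $e$ with $(w,w)\in\tau(e)_U$ and $\tau(e)\subseteq T$. We claim that $e^\omega\bar z$ serves for $[t_0,b]$.

Since $U\cap N(z)=U$, equation~\eqref{eq:omega} gives $(w,z)\in\tau(e^\omega\bar z)_U$. For the inclusion, let $U'\in\U$, and let $(p,q)\in(\tau(e)^\omega)_{U'}$ with $q\approx z$, witnessed by $p_0,p_1,\dots$. As $\tau(e)\subseteq T$, each $\pi|[t_i,t_{i+1}]$ has a follower from $p_i$ to $p_{i+1}$ inside $U'$. For large $i$ we can take it inside $U'\cap N(q)$. Rescale these followers to the domains $[t_i,t_{i+1}]$, glue them, and send $b$ to $q$. Glue their matching functions too, and send $b$ to $b$. This gives a follower of $\pi|[t_0,b]$ from $p$ to $q$ inside $U'$. The remaining factor $\tau([\bar z])=\tau(\{b\})$ of~\eqref{eq:omega} is absorbed by~\eqref{eq:follow}.

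\medskip\noindent
\emph{Step 3: if $t\in F$ is a limit of larger points of $F$, there is $s_0>t$ in $F$ such that $[t,s]$ is $2|U|$-good for all $s\in F\cap(t,s_0]$.}
An \emph{atom} is a singleton in $F$, or a compact interval whose ends are consecutive points of $F$. Atoms are $(2|U|-1)$-good by Step~2. Apart from $\{t\}$, no atom starts at $t$. There are finitely many types, so we can choose $s_0$ such that:
\begin{quote}
(a) the type of any atom in $(t,s_0]$ is the type of an atom in $(t,t+\varepsilon)$, for every $\varepsilon>0$.
\end{quote}

Fix $s\in F\cap(t,s_0]$, and put $y=\pi(t)$ and $z=\pi(s)$. For each $W\in\U$, select an atom $\alpha\subseteq(t,s]$ with $\tau(\alpha)_W\cap\core(W)^2=\emptyset$, if there is one. Let $\alpha_1,\dots,\alpha_n$ be the selected atoms, so $n\le|\U|$. Let $e_i$ witness that $\alpha_i$ is $(2|U|-1)$-good. Put $\alpha_0=\{s\}$, $e_0=[\bar z]$ and
\[
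e=\bar y\,\{e_0,\dots,e_n\}^\eta\,\bar z .
\]
The ends of atoms are mapped into $\core(U)$, so $U$ is a hub for $e_0,\dots,e_n$. As $y,z\in\core(U)$, we get $(y,z)\in H_U$. Hence $(y,z)\in\tau(e)_U$ by~\eqref{eq:shuffle}.

It remains to show $\tau(e)\subseteq\tau([t,s])$. Since $\tau(e_i)\subseteq\tau(\alpha_i)$, no atom can have been selected for a set $W$ that is a hub. In other words:
\begin{quote}
(b) if $W$ is a hub and $\alpha\subseteq(t,s]$ is an atom, then $\pi|\alpha$ has a follower inside $W$ with both ends in $\core(W)$.
\end{quote}
The outer factors of~\eqref{eq:shuffle} are again absorbed by~\eqref{eq:follow}. So consider $U'\in\U$ and points $q_0,p_1,q_1,\dots,p_m,q_m,p_{m+1}$ with $q_0\approx y$, $p_{m+1}\approx z$ and
\[
(q_j,p_{j+1})\in H_{U'}\quad(0\le j\le m),\qquad
(p_j,q_j)\in\tau(e_{i_j})_{U'}\quad(1\le j\le m).
\]
We need $(q_0,p_{m+1})\in\tau([t,s])_{U'}$.

By~(a), choosing from right to left, we find disjoint atoms $\beta_1<\dots<\beta_m$ in $(t,s)$ with $\tau(\beta_j)=\tau(\alpha_{i_j})$. Then $(p_j,q_j)\in\tau(\beta_j)_{U'}$. In particular, $p_j\approx\pi(\min\beta_j)$ and $q_j\approx\pi(\max\beta_j)$. The closures of the remaining parts of $[t,s]$ are non-degenerate intervals $I_0,\dots,I_m$ with ends in $F$. By~\eqref{eq:follow}, it suffices to show $(q_j,p_{j+1})\in\tau(I_j)_{U'}$.

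Write $I_j=[a,b]$, and take a hub $W\subseteq U'\cap N(q_j)\cap N(p_{j+1})$. Define $\rho:[a,b]\to U'$ and $f:[a,b]\to[a,b]$ as follows.
\begin{itemize}
\item For each non-degenerate atom $\alpha\subseteq[a,b]$, take the follower given by~(b), rescaled to domain $\alpha$. On the interior of $\alpha$, let $\rho$ be this follower and $f$ its matching function.
\item For $r\in F\cap(a,b)$, let $\rho(r)$ be a point of $\core(W)$ equivalent to $\pi(r)$. One exists by~(b) applied to $\{r\}$.
\item Put $\rho(a)=q_j$ and $\rho(b)=p_{j+1}$. Let $f$ be the identity on $F\cap[a,b]$.
\end{itemize}
Then $f$ is a monotone surjection, and $\rho(r)\approx\pi(f(r))$ for all $r$. Outside $F$, the map $\rho$ agrees locally with a path. It maps $(a,b)$ into $W$, and $W\subseteq N(\rho(r))$ for every $r\in F\cap[a,b]$. So it is continuous at those points as well. Thus $\rho$ is the required follower.

\medskip\noindent
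\emph{Conclusion.}
If $F$ is empty, Step~1 proves the lemma. Otherwise, Step~2 covers the parts of $\dom\pi$ up to $\min F$ and from $\max F$ on. If $\min F<\max F$, apply Lemma~\ref{lem:induction} to the complete order $F$ and the relation ``$t<s$ and $[t,s]$ is $2|U|$-good''. Its first condition holds by Step~2 at points with an immediate successor in $F$, and by Step~3 at the others. The second condition is symmetric, since the mirror image of a pattern is a pattern of the same depth and width.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:zrl}
On every tame CM, $\simeq_{\zrl}$ coincides with $\copa$. In particular, this holds on finite CMs, polyhedral models and o-minimal models.
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:transfer} and~\ref{lem:tame}, it suffices to consider a finite CM. Lemma~\ref{lem:sound} gives one inclusion. For the other, let $\approx$ be $\simeq_{\zrl}$, whose classes are definable in \zrl. Let $x\approx y$, and let $\pi$ be a path from $x$. Apply Lemma~\ref{lem:key} with $U=P$, and replace the classes in the resulting pattern $e$ by defining formulas. Then $x\models\langle e\rangle$, so $y\models\langle e\rangle$. Hence $(y,q)\in\tau(e)_P\subseteq\tau(\pi)_P$ for some $q$. That is, some path from $y$ follows $\pi$. So $\approx$ is a CoPa-bisimulation.
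\end{proof}

\section{Arity and Complexity}\label{sec:lower}

One construction gives all our lower bounds. Let $A$ be a non-empty countable alphabet. Let $G$ be a non-empty undirected graph with a loop at every vertex and a vertex labelling $\lambda$ in $A$. Edges are sets of one or two vertices. A walk \emph{spells} the sequence of its vertex labels, and $G$ is \emph{universal} if every non-empty finite word over $A$ is spelled by a walk.

\begin{defi}
Order $\hat A=A\cup\{\bot,\top\}$ by $\bot<a<\top$ for $a\in A$. The poset $P_G$ and its labelling $\lambda:P_G\to\hat A$ consist of:
\begin{itemize}
\item the edges $\varepsilon$ of $G$, labelled $\top$;
\item the vertices $v$ of $G$ with their labels, where $v<\varepsilon$ iff $v\in\varepsilon$;
\item for each edge $\varepsilon$ and $a\in A$, a point $(\varepsilon,a)$, labelled $a$ and lying below $\varepsilon$ only;
\item two points $x_G,y_G$, labelled $\bot$. The point $x_G$ is below all points listed above, and $y_G$ is below just the vertices and edges.
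\end{itemize}
The model $\M_G$ is $P_G$ with one proposition letter for each label.
\end{defi}

\begin{lem}\label{lem:graph}
\leavevmode
\begin{enumerate}
\item Let $h$ be a function on $\hat A$. Suppose that for each $(a_i)\in A^{\mathbb Z}$ there is a walk $(v_i)_{i\in\mathbb Z}$ with $h(\lambda(v_i))=h(a_i)$ for all $i$. If $\lambda(p)=\lambda(q)$, then for each path $\pi$ from $p$ there is a path $\rho$ from $q$ with $h\circ\lambda\circ\rho=h\circ\lambda\circ\pi$.
\item If some sequence $a_1,a_2,\dots$ in $A$ has no tail spelled by a walk, then $x_G\not\copa y_G$.
\item If $A$ and $G$ are finite, then $x_G\copa y_G$ iff $G$ is universal.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Suppose $q\ne y_G$, and choose an edge $\varepsilon\ge q$. Define $\sigma:\hat A\to P_G$ by $\sigma(\bot)=x_G$, $\sigma(\top)=\varepsilon$ and $\sigma(a)=(\varepsilon,a)$, except that $\sigma(\lambda(q))=q$. Both $\sigma$ and $\lambda$ preserve order, so $\rho=\sigma\circ\lambda\circ\pi$ is a path as required.

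Suppose $q=y_G$. Put $\rho=y_G$ wherever $\lambda\circ\pi=\bot$. Let $J$ be a component of the remaining, relatively open, set of times. Let $Z$ consist of the times in $J$ with label in $A$; it is closed in $J$. Split $Z$ into \emph{runs}, the maximal subsets that are convex in $Z$ and have a constant label. Each time in $J$ has a neighbourhood in which at most one letter of $A$ occurs. So compact subintervals of $J$ meet finitely many runs, and the runs can be indexed in order by an interval of $\mathbb Z$.

Let $a_i$ be the label of run $i$, and choose a walk $(v_i)$ as in the hypothesis. Put $\rho=v_i$ on run $i$. On a component of $J\setminus Z$, let $\rho$ be the edge $\{v_i,v_{i+1}\}$ if the component borders runs $i$ and $i+1$, the loop $\{v_i\}$ if it borders only run $i$, and any fixed edge if $Z$ is empty. Then $\rho$ is continuous on $J$. All its values lie in $N(y_G)$, so it is also continuous where it equals $y_G$.

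(2) Fix an edge $\varepsilon$. Define a path on $[0,1]$ by $\pi(0)=x_G$, $\pi(1/n)=(\varepsilon,a_n)$, and $\pi(t)=\varepsilon$ elsewhere. Suppose a path $\rho$ from $y_G$ follows $\pi$ via $f$, with respect to a relation that preserves labels. Distinct points with equal labels are incomparable, so $\rho$ is constant on any interval on which its label is constant. Thus $\rho=y_G$ on $f^{-1}(0)$, and immediately afterwards $\rho$ stays in $N(y_G)$. For large $n$, its value on $f^{-1}(1/n)$ is therefore a vertex $v_n$ labelled $a_n$. By continuity, its value between $f^{-1}(1/(n+1))$ and $f^{-1}(1/n)$ is an edge containing $v_{n+1}$ and $v_n$. So a tail is spelled by a walk, a contradiction.

(3) If $G$ is universal, K\"onig's lemma shows that (1) applies with $h$ the identity. Having equal labels is then a CoPa-bisimulation. Otherwise, apply (2) to the infinite repetition of a word that is not spelled.
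\end{proof}

To pass to polyhedra we use the order complex, whose simplices are the non-empty chains of a poset. The map onto the poset is the classical one~\cite{McC66}; we need that it lifts paths exactly.

\begin{lem}\label{lem:nerve}
For finite $A$ and $G$, there is a two-dimensional polyhedral model with a surjective reduction to $\M_G$. Its labelled cells can be listed in polynomial time.
\end{lem}
\begin{proof}
Take the order complex of $P_G$, and label each chain as its maximum is labelled. The longest chains have three elements, which gives the claims on dimension and time. Reductions compose. So by Lemma~\ref{lem:tame}, it suffices to lift paths along the order-preserving surjection $\max$, from chains ordered by inclusion to $P_G$.

Let $\rho:[0,1]\to P_G$ be a path and $\sigma_0$ a chain with maximum $\rho(0)$. Let $d_p(t)\in[0,\infty]$ be the distance from $t$ to $\rho^{-1}(p)$, and put
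\[
\sigma(t)=\{p\le\rho(t)\mid d_p(t)<d_q(t)\text{ for all $q$ incomparable with }p\}.
\]
This is a chain. It contains $\rho(t)$, because $\rho\ge\rho(t)$ near $t$. Each set $\{t\mid p\in\sigma(t)\}$ is open, so $\sigma$ is a path. To correct its starting point, choose $0<\delta<1$ with $\rho\ge\rho(0)$ on $[0,\delta]$. For $t\in[0,\delta]$, keep only the elements of $\sigma(t)$ that are $\ge\rho(0)$. Then, for $t\in[0,\delta)$, add the elements of $\sigma_0$. The sets $\{t\mid p\in\sigma(t)\}$ remain open, each $\sigma(t)$ remains a chain with maximum $\rho(t)$, and now $\sigma(0)=\sigma_0$.
\end{proof}

The arities in Theorems~\ref{thm:ipl} and~\ref{thm:zrl} cannot be reduced, even if infinite conjunction is allowed.

\begin{thm}\label{thm:arity}
\leavevmode
\begin{enumerate}
\item There is a countable topological QdCM with two points that are not CoPa-bisimilar, but are equivalent in every path logic whose modalities have finite arity.
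\item For each $k\in\mathbb N$, there is a two-dimensional polyhedral model with two points that are not CoPa-bisimilar, but are equivalent in every path logic whose modalities have arity at most $k$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $A=\mathbb N$ for (1), and $|A|=2^k+1$ for (2). Let $G$ be the disjoint union, over $a\in A$, of the complete graphs with loops on $A\setminus\{a\}$, each vertex labelled by its letter. A sequence in which every letter occurs infinitely often has no tail spelled by a walk. So $x_G\not\copa y_G$ by Lemma~\ref{lem:graph}(2).

We show by induction that the truth of each formula under consideration depends only on the label. For a modality of arity $j$, the truth values of its arguments give a map $h:\hat A\to\{0,1\}^j$. Since $2^j<|A|$, there are $a\ne a'$ in $A$ with $h(a)=h(a')$. Replacing $a$ by $a'$ turns any sequence into one spelled in the component that omits $a$. So Lemma~\ref{lem:graph}(1) applies, and completes the induction step. Hence $x_G$ and $y_G$ are logically equivalent. For (2), finish with Lemmas~\ref{lem:nerve} and~\ref{lem:transfer}.
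\end{proof}

In particular, tameness cannot be omitted from Theorem~\ref{thm:zrl}. We turn to complexity.

\begin{lem}\label{lem:universal}
Deciding whether a finite labelled graph is universal is PSPACE-hard.
\end{lem}
\begin{proof}
It is PSPACE-complete to decide whether a nondeterministic automaton over $\{0,1\}$, all of whose states are initial and final, accepts every word~\cite{KRS09}. Given such an automaton, let $A=\{0,1\}\times\mathbb Z_3$, and call the second coordinate the \emph{level}.

For each level $i$ and each transition reading $b$, the graph $G$ has an \emph{ordinary} vertex labelled $(b,i)$. For each label it also has a \emph{plus} vertex and a \emph{minus} vertex. All vertices of the same level are adjacent, and each has a loop. A vertex $u$ of level $i$ and a vertex $v$ of level $i+1$ are adjacent iff $u$ is not minus, $v$ is not plus, and, if both are ordinary, the transition of $u$ ends where that of $v$ begins.

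Suppose $G$ is universal. Given a non-empty binary word, add one letter at each end and attach the levels $0,1,2,0,\dots$. In a walk spelling the result, each inner vertex has neighbours on both other levels, so it is ordinary. These vertices form a run of the automaton on the given word.

Conversely, suppose the automaton accepts every word, and take a word over $A$. Call a position of level $i$ \emph{straight} if it has two neighbouring positions, of levels $i-1$ and $i+1$ in some order. Along a maximal segment of straight positions, the levels either always go up by one or always go down by one. Spell this segment by ordinary vertices, using a run on its binary letters read in the upward direction. At any other position, of level $i$, use the plus vertex if no neighbouring position has level $i-1$. Otherwise none has level $i+1$, and we use the minus vertex. Consecutive vertices are then adjacent by definition.
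\end{proof}

\begin{thm}\label{thm:pspace}
Deciding $\copa$ is PSPACE-complete on finite topological CMs. It is also PSPACE-complete on polyhedral models given by their labelled cells, with points specified by their cells. Hardness holds already in dimension two.
\end{thm}
\begin{proof}
Hardness follows from Lemmas~\ref{lem:universal}, \ref{lem:graph}(3), \ref{lem:nerve} and~\ref{lem:transfer}. For membership, by Lemmas~\ref{lem:transfer} and~\ref{lem:tame} we need only consider a finite topological CM with carrier $P$. There $\U=\{P\}\cup\{N(p)\mid p\in P\}$, so types have polynomial size.

Call a pattern \emph{small} if its depth is at most $2|P|$ and its width is at most $|\U|$. Let $\approx_0$ relate points with the same proposition letters. Let $x\approx_{i+1}y$ iff $x\approx_iy$ and, for each small pattern $e$ over the $\approx_i$-classes, $\sem e$ contains a path from $x$ iff it contains one from $y$. By Lemma~\ref{lem:sound}, each $\approx_i$ contains $\copa$. The sequence stabilises within $|P|$ rounds. Its limit is a CoPa-bisimulation by Lemma~\ref{lem:key}, exactly as in the proof of Theorem~\ref{thm:zrl}. So the limit is $\copa$.

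It remains to decide whether some small pattern separates two given points. This can be read from the $P$-component of its type. The relation $\tau([S])_U$ is connectivity in the graph on $S\cap U$ that joins $p$ and $q$ when $q\in N(p)$ or $p\in N(q)$. Indeed, each such pair is joined by a path inside $\{p,q\}$, and along a path inside $S\cap U$ the component is locally constant. The operations in Lemma~\ref{lem:types} take polynomial time, since they amount to listing hubs, reachability and cycle detection.

We now generate the type of a small pattern nondeterministically, without storing the pattern. A pattern of depth at most $d$ is a concatenation of factors. Each factor is some $[S]$, or an iteration or shuffle of at most $|\U|+1$ patterns of depth less than $d$. Guess the factors one at a time, compute their types recursively, and keep only their running composition. Each of the at most $2|P|+1$ levels of recursion stores $O(|\U|)$ types. So the procedure uses polynomial space, and Savitch's theorem completes the proof.
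\end{proof}

\section{Conclusions}\label{sec:concl}

The Hennessy-Milner theorem of~\cite{CLMV25} has two extensions to topological paths. If \icrl{} is kept, it characterises zonal bisimilarity on all closure models. If the matching of whole paths is kept, path modalities of countable arity are sufficient, and finite arities are not. On tame models a finitary logic suffices, though its arities must be unbounded.

Several questions remain. For finite closure models that are not topological, the algorithm of Theorem~\ref{thm:pspace} uses space polynomial in $|P|$ and $|\U|$. This gives only an exponential space bound, and we do not know the exact complexity. Nor do we know whether PSPACE-hardness persists for polyhedra embedded in the plane, or whether Theorem~\ref{thm:zrl} holds without the shuffle.

\begin{thebibliography}{CGLMV26}\small

\bibitem[B+22]{B22} N.~Bezhanishvili, V.~Ciancia, D.~Gabelaia, G.~Grilletti, D.~Latella and M.~Massink. Geometric model checking of continuous space. \emph{Log. Methods Comput. Sci.} 18(4), 2022. arXiv:2105.06194.

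\bibitem[B+24a]{B24a} N.~Bezhanishvili, L.~Bussi, V.~Ciancia, D.~Gabelaia, M.~Jibladze, D.~Latella, M.~Massink and E.~P. de Vink. Weak simplicial bisimilarity and minimisation for polyhedral model checking. arXiv:2411.11428, 2024.

\bibitem[B+24b]{B24b} N.~Bezhanishvili, L.~Bussi, V.~Ciancia, D.~Fern\'andez-Duque and D.~Gabelaia. Logics of polyhedral reachability. arXiv:2406.16056, 2024.

\bibitem[BC07]{BC07} V.~Bruy\`ere and O.~Carton. Automata on linear orderings. \emph{J. Comput. Syst. Sci.} 73, 2007.

\bibitem[BG85]{BG85} J.~P. Burgess and Y.~Gurevich. The decision problem for linear temporal logic. \emph{Notre Dame J. Formal Logic} 26, 1985.

\bibitem[B\"u62]{Bu62} J.~R. B\"uchi. On a decision method in restricted second order arithmetic. In \emph{Logic, Methodology and Philosophy of Science}. Stanford University Press, 1962.

\bibitem[\v{C}e66]{Cec66} E.~\v{C}ech. \emph{Topological Spaces}. Wiley, 1966.

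\bibitem[CGLMV26]{CGLMV26} V.~Ciancia, J.~F. Groote, D.~Latella, M.~Massink and E.~P. de Vink. Spatial model checking of images via minimised models and branching bisimilarity. arXiv:2606.31344, 2026.

\bibitem[CLLM16]{CLLM16} V.~Ciancia, D.~Latella, M.~Loreti and M.~Massink. Model checking spatial logics for closure spaces. \emph{Log. Methods Comput. Sci.} 12(4), 2016.

\bibitem[CLMV21]{CLMV21} V.~Ciancia, D.~Latella, M.~Massink and E.~P. de Vink. On bisimilarities for closure spaces (preliminary version). arXiv:2105.06690, 2021.

\bibitem[CLMV25]{CLMV25} V.~Ciancia, D.~Latella, M.~Massink and E.~P. de Vink. On bisimilarity for quasi-discrete closure spaces. \emph{Log. Methods Comput. Sci.} 21(3:21), 2025. arXiv:2301.11634.

\bibitem[FMR12]{FMR12} T.~French, J.~McCabe-Dansted and M.~Reynolds. Synthesis for temporal logic over the reals. In \emph{Advances in Modal Logic} 9, 2012.

\bibitem[GF26]{GF26} A.~Gagarin and D.~Fern\'andez-Duque. Topological logics of path-reachability. arXiv:2606.31874, 2026.

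\bibitem[KdR97]{KdR97} N.~Kurtonina and M.~de Rijke. Bisimulations for temporal logic. \emph{J. Logic Lang. Inform.} 6, 1997.

\bibitem[KRS09]{KRS09} J.-Y. Kao, N.~Rampersad and J.~Shallit. On NFAs where all states are final, initial, or both. \emph{Theoret. Comput. Sci.} 410, 2009. See Lemma~6 of arXiv:0808.2417.

\bibitem[LL66]{LL66} H.~L\"auchli and J.~Leonard. On the elementary theory of linear order. \emph{Fund. Math.} 59, 1966.

\bibitem[LPS20]{LPS20} S.~Linker, F.~Papacchini and M.~Sevegnani. Analysing spatial properties on neighbourhood spaces. In \emph{MFCS}, 2020. arXiv:2007.01266.

\bibitem[McC66]{McC66} M.~C. McCord. Singular homology groups and homotopy groups of finite topological spaces. \emph{Duke Math. J.} 33, 1966.

\bibitem[Sh75]{Sh75} S.~Shelah. The monadic theory of order. \emph{Ann. of Math.} 102, 1975.

\bibitem[vdD98]{vdD98} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

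\end{thebibliography}

\end{document}
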